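# Alternating Minimization for the Completely Positive Factorization Can Fail from Random Starts with Arbitrarily Many Columns

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that the KKT guarantees for the methods SAM and SPAM of Behling, Lara and Oviedo cannot be upgraded to convergence to a factorization by starting at random and adding columns. For every large $n$ we construct a relatively open set of $n\times n$ matrices of rank four, each having an entrywise positive factorization. On these matrices, with $r$ columns and a Haar distributed start, SAM approaches a factorization only with probability $e^{-\Theta(r)}$. The same holds for SPAM when its proximal parameter exceeds a threshold, and hence for any prescribed parameter after rescaling the matrices.

**Keywords** Completely positive factorization · alternating minimization · overparameterization · random initialization · orthogonal group.

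**Mathematics Subject Classification (2010)** 65K05 · 90C26 · 15A23.

## 1 Introduction.

We ask whether alternating minimization, started at random and given enough columns, factorizes a completely positive matrix $A\in\mathbb R^{n\times n}$. A factorization is an identity $A=BB^\top$ with $B\in\mathbb R^{n\times r}$ and $B\ge0$. If $L\in\mathbb R^{n\times r}$ satisfies $LL^\top=A$, the possible factors are the nonnegative matrices $LX$ with $X$ in the orthogonal group $\mathcal O(r)$. Behling, Lara and Oviedo [2] therefore consider

$$\min\ \tfrac12\|LX-Y\|_F^2\quad\text{s.t.}\quad X\in\mathcal O(r),\ Y\ge0,\tag{1}$$

and the iteration

$$Y_k=(LX_k)_+,\qquad X_{k+1}\in\arg\min_{X\in\mathcal O(r)}\ \tfrac12\|LX-Y_k\|_F^2+\tfrac1{2\alpha_k}\|X-X_k\|_F^2 .\tag{2}$$

It is called SPAM for finite $\alpha_k$ and SAM for $\alpha_k=\infty$. The latter scheme also appears in [7]. The objective of (1) never increases along (2). By [2], accumulation points of SPAM with constant parameter are KKT points, and so are those of SAM if $X_{k+1}-X_k\to0$. Guarantees for related methods likewise concern stationarity or local convergence [3,4,6,8].

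One may hope to replace "KKT point" by "solution" when $r$ is large. The columns of $LX_k$ behave like interacting particles. For two-homogeneous particle models, Chizat and Bach [5] proved, under regularity assumptions, that an infinitely wide gradient flow whose initial particles cover all directions can only converge to a global minimizer.

We show that this hope fails for (2). Theorem 1 gives fixed matrices of rank four, with entrywise positive factorizations, on which the residual stays above a constant forever with probability at least $1-Ce^{-cr}$. Here $X_0$ is Haar distributed and the $\alpha_k$ exceed a threshold. Up to the constant in the exponent, running the method on these matrices is no better than guessing $X$.

The closest negative result we know is due to Zhang [12], who found spurious local minima for overparameterized nonnegative least squares factorization. See [9] for an analogue in semidefinite programming. In those examples the order of the matrix must exceed the number of columns, and the theorems concern the existence of bad points. Here the matrix stays fixed as $r\to\infty$, and almost all starts are bad. The passage to infinitely many columns and the role of the set of occupied directions are ideas taken from [5]. A discrete step that collapses particles is used, for a different purpose, in [11].

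Section 2 rewrites (2) as a map on columns, and Section 3 builds the example. Section 4 proves the theorem, and Section 5 discusses its scope.

## 2 Remarks on the problem

Write $A=RR^\top$ with $R\in\mathbb R^{n\times d}$ of rank $d$. Then $L=RQ$ with $QQ^\top=I$, and $LX_k=RZ_k$, where $Z_k=QX_k$ has orthonormal rows. A prime will denote the next iterate.

**Lemma 1** *For each step of (2) there is $O\in\mathcal O(d)$ such that $OZZ'^\top$ is symmetric positive semidefinite and*

$$SZ'=W:=R^\top(RZ)_++\alpha^{-1}(I+O)Z,\qquad S=(WW^\top)^{1/2}.$$

*If $Ov=-v$ and $Rv\ge0$, then $v^\top SZ'\ge0$.*

*Proof* Complete $Q$ to an orthogonal matrix by rows $Q_\perp$, and put $Z_\perp=Q_\perp X$. The step maximizes

$$\langle Z',R^\top(RZ)_++\alpha^{-1}Z\rangle+\alpha^{-1}\langle Z'_\perp,Z_\perp\rangle .$$

For given $Z'$, the maximum of the last product is the nuclear norm of $Z'_\perp Z_\perp^\top$. The two diagonal blocks of an orthogonal matrix have the same singular values apart from ones. So this norm equals $r-2d+\max_O\langle Z',OZ\rangle$.

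Take a maximizing $O$. Then $OZZ'^\top\succeq0$, and $Z'$ maximizes $\langle\cdot,W\rangle$ among matrices with orthonormal rows, which gives $W=SZ'$. Finally, $Ov=-v$ implies $v^\top W=(Rv)^\top(RZ)_+$. □

Call a random vector $\xi\in\mathbb R^d$ a *state* if $E\xi\xi^\top=I$. A uniformly chosen column of $\sqrt r\,Z$ is a state. We write $\|\cdot\|$ for the $L^2$ norm and $|\cdot|$ for Euclidean and operator norms.

To a family of linear forms $\ell$, weighted by a finite measure $\mathfrak m$, we attach

$$\psi(\xi)=\tfrac12\int\ell(\xi)_+^2\,d\mathfrak m(\ell),\qquad\phi(\xi)=\psi(-\xi),\qquad f=E\phi(\xi).$$

Both $\psi$ and $\phi$ are convex. Their sum is a quadratic form, so $E\psi+E\phi$ is the same for all states. The rows of $R$, with unit weights, give $\psi_R$ and $f_R=\frac12\|LX-(LX)_+\|_F^2$. When $S$ is invertible, Lemma 1 reads

$$\xi'=\Phi(\xi):=S^{-1}W(\xi),\qquad S=\big(E\,W(\xi)W(\xi)^\top\big)^{1/2},\tag{3}$$

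with $W(\xi)=\nabla\psi_R(\xi)+\alpha^{-1}(I+O)\xi$.

We shall use two facts. For states $\xi,\xi'$ and symmetric $M$, expansion gives

$$E\,M\xi'\cdot(\xi'-\xi)=\tfrac12E\,(\xi'-\xi)^\top M(\xi'-\xi).\tag{4}$$

For square integrable random vectors $W,\tilde W$, the Araki–Yamagami inequality [1] gives

$$\big|(EWW^\top)^{1/2}-(E\tilde W\tilde W^\top)^{1/2}\big|\le\sqrt2\,\|W-\tilde W\|.\tag{5}$$

States *converge weakly* if $Eh(\xi)$ converges for every continuous, positively two-homogeneous $h$.

**Lemma 2** *Let $\mathcal N$ be a weak neighborhood of the standard Gaussian state. For Haar distributed $X_0$, the state of $Z_0$ lies in $\mathcal N$ with probability at least $1-Ce^{-cr}$, where $c,C>0$ depend only on $\mathcal N$.*

*Proof* The matrix $\sqrt r\,Z_0$ is distributed as $(\Xi\Xi^\top/r)^{-1/2}\Xi$, with $\Xi$ a standard Gaussian $d\times r$ matrix. We may assume that $\mathcal N$ is defined by finitely many functions $h$. Evaluated at a Gaussian vector, these functions and the products of two coordinates are subexponential. By Bernstein's inequality [10], their averages over the columns of $\Xi$ are within any fixed distance of their means, except with probability $Ce^{-cr}$. Uniform continuity of each $h$ on compact sets accounts for the factor $(\Xi\Xi^\top/r)^{-1/2}$. □

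## 3 The construction of the example.

We take $d=4$ and write $\xi=(t,s,z,u)$, $x=(t,s,z)$ and $e=(|s|/2-t)_+$. The example has a positive factorization in which some columns have a very large ratio $z/t$. The first three steps of the method remove all such directions, even among columns of negligible length. The remaining columns then enter a cone that supports no factorization, and never leave it.

### 3.1 A planar iteration.

Let $(\bar t_0,\bar s_0)$ be standard Gaussian. Define $\bar t_{k+1}$ and $\bar s_{k+1}$ by normalizing in $L^2$ the sum and the difference

$$(\bar t_k+\bar s_k/2)_+\pm(\bar t_k-\bar s_k/2)_+ .$$

Let $\kappa_{k+1}$ be the norm of the sum divided by that of the difference. Then $|\bar s_k|\le\kappa_k\bar t_k$ for $k\ge1$. Put $\mathcal E=\{|\bar s_0|>2|\bar t_0|\}$.

**Lemma 3** *We have $\kappa_1>\kappa_2>\dots>2$, and $|\bar s_k|=\kappa_k\bar t_k>0$ on $\mathcal E$ for all $k\ge1$.*

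*Proof* The variables $\bar t_0\pm\bar s_0/2$ have variance $5/4$ and covariance $3/4$. By symmetry, their positive parts have second moment $5/8$ and product moment above $3/8$. Hence $\kappa_1>2$.

For $k\ge1$ the sum is $2t+e$ and the difference has modulus $|s|-e$. Inductively, exactly one of the two forms is positive on $\mathcal E$, and $e>0$ there. This gives the equality on $\mathcal E$ and $\kappa_{k+1}>2$. Moreover,

$$2t+e\le(1+\kappa_k/2)\,t,\qquad|s|-e\ge(1/2+1/\kappa_k)\,|s|.$$

The first inequality is strict on $\{e=0<t\}$, which has positive probability because $Es^2=Et^2$. Thus $\kappa_{k+1}<\kappa_k$. □

Fix $\kappa,\theta_1,\theta_2$ with $\kappa_3<\kappa<1/\theta_1<\kappa_2$ and $0<\theta_2<1/\kappa_1$, and let $\theta_0=0$. For coefficients with $a_0+a_1+a_2=0$ put

$$w(t,s)=\sum_{i=0}^2a_i\big[(t+\theta_is)_++(t-\theta_is)_+\big]=\sum_{i=1}^2a_i(\theta_i|s|-|t|)_+ ,$$

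and $w_k=w(\bar t_k,\bar s_k)$. Choose $a_1>0>a_2$ with $a_1/|a_2|$ so small that $\beta_0:=Ew_0\bar t_1<0$. Then scale the $a_i$ so that $3\max|a_i|<1-\theta_1\kappa$.

For $k=0,1,2$, the variable $w_k$ is nonzero and vanishes on $\{|\bar s_k|<2\bar t_k\}$. So it is not a multiple of $\bar t_{k+1}$. Let $\bar z_{k+1}$ be its normalized component orthogonal to $\bar t_{k+1}$. The next lemma says that the second step reverses orientation.

**Lemma 4** *The $2\times2$ matrix $T=E\,(\bar t_1,\bar z_1)^\top(\bar t_2,\bar z_2)$ satisfies $\det T<0$ and $T_{12}+T_{21}<0$.*

*Proof* We have $\bar t_2=h\,\bar t_1$ and $w_1=j\,\bar t_2$, where $h$ and $j$ are nonconstant, nondecreasing functions of $|\bar s_1|/\bar t_1$. They take their maxima $h_*,j_*$ on $\mathcal E$, and $w_0$ vanishes outside $\mathcal E$. Hence $\det T$ has the sign of

$$E\bar t_1\bar t_2\,Ew_0w_1-E\bar t_1w_1\,Ew_0\bar t_2=\beta_0h_*\,E[(j_*-j)\bar t_1\bar t_2]<0.$$

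Similarly, $T_{21}$ has the sign of $\beta_0(h_*-E\bar t_1\bar t_2)<0$. Finally, $T_{12}$ has the sign of the covariance of $j$ and $1/h$ under the probability density $\bar t_2^{\,2}$. This is nonpositive, since $j$ is nondecreasing and $1/h$ is nonincreasing. □

### 3.2 The linear forms.

There are three parameters: a small $\omega>0$, a radius $\rho\in[0.95,1)$ and a small $\varepsilon\le\omega^4$. Put

$$\eta=\omega^2,\qquad b=\sqrt{1-0.85^2-\eta^2},\qquad p=\eta z-0.85\,t,\qquad q=bu .$$

Every state satisfies

$$E(p^2+q^2-t^2)=0.\tag{6}$$

Let $\psi=\psi_1+\varepsilon\psi_2+\varepsilon^2\psi_3$, where $\psi_i$ and $\phi_i$ belong to the $i$-th of the following groups.

1. The forms $t\pm s/2$ with weight $1$, and $t\pm\theta_is+a_i\eta z$ ($i=0,1,2$) with weight $\omega$.
2. The forms $\frac23t\pm q$ with weight $1$, and $\rho_\vartheta t-p\cos\vartheta-q\sin\vartheta$ with weight $d\vartheta$ on $[-\pi,\pi]$. Here $\rho_\vartheta=\rho$ if $\cos\vartheta\le0$, and $\rho_\vartheta=2$ otherwise.
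3. The four forms $4t\pm2s\pm u$ with weight $1$.

The integral will be replaced by a finite sum at the end. The function $\psi$ is even in $s$ and in $u$. The coefficient vectors of all the forms, and hence all values of $\nabla\psi$, lie in

$$\mathcal D=\{\ell:\ |\ell_s|\le\ell_t/2,\ |\ell_z|\le10\eta\,\ell_t,\ |\ell_u|\le10\,\ell_t\}.$$

We have $\psi_1+\phi_1=\frac12x^\top Gx$, where $G$ is diagonal with

$$G_t=2+6\omega,\qquad G_s=\tfrac12+2\omega\textstyle\sum\theta_i^2,\qquad G_z=2\omega\eta^2\sum a_i^2.$$

Three cones will be used:

$$\mathcal R=\{|s|\le\kappa t,\ \eta|z|\le3t\},\qquad\Sigma=\{-0.9t\le p\le-0.8t\},$$

$$\Omega=\{|s|\le\kappa t,\ -2t\le p\le-t/4,\ |q|\le3t/4\}\subset\mathcal R .$$

On $\mathcal R$ the forms of weight $\omega$ are nonnegative, so $\phi_1=e^2/2$ there. If almost all forms of groups 2 and 3 are nonnegative at $\xi\ne0$, then $t>0$, $|s|\le2t$ and $-t\le p\le2t$. Therefore

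$$\text{groups 2 and 3 nonnegative at }\xi\ \Longrightarrow\ \xi\in\mathcal R\text{ and group 1 nonnegative at }\xi.\tag{7}$$

**Lemma 5** *For small $\omega$ there is a state with six values at which all the forms are positive, provided $\rho$ is close enough to $1$.*

*Proof* Let $t=1$ and let $s$ be an independent random sign. With probability $\pi_0=\eta^2/(\eta^2+2.35^2)$ take $\eta z=2.35$ and $u=0$. Otherwise take $\eta z=-\eta^2/2.35$ and $u=\pm(1-\pi_0)^{-1/2}$ with a random sign. This is a state.

In the first case $(p,q)=(3/2,0)$. By (6), in the second case $y_0:=\sqrt{p^2+q^2}<1$, and also $|q|<2/3$. All the forms are positive once $\rho>y_0$. □

Define

$$g(y)=\tfrac12\int_{-\pi}^\pi(y\cos\vartheta-\rho)_+^2\,d\vartheta,\qquad\lambda=g'(1),\qquad\mu=\lambda-2g(1),\qquad\Gamma=\pi+2 .$$

We fix $\rho$, depending on $\omega$, so that Lemma 5 holds and $\lambda\le1/20$. Put $U=\phi_2-\frac\lambda2(p^2+q^2)+\frac\mu2t^2$. By (6), every state satisfies

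$$E\phi_2=g(1)+EU,\qquad\text{where } g(1)>0.\tag{8}$$

**Lemma 6** *The following statements hold.*

*(a) If $t>0$, $p\le0$ and $|q|\le\rho t$, then with $y=\sqrt{p^2+q^2}/t$,*

$$U=t^2\big[g(y)-\tfrac\lambda2y^2+\tfrac\mu2\big]+\tfrac12(|q|-\tfrac23t)_+^2 .$$

*The bracket vanishes at $y=1$ and is positive elsewhere.*

*(b) On $\Sigma$ we have $\partial_q\phi_2=\chi q$, where $0\le\chi\le\Gamma/2$ and $\chi=0$ for $|q|\le t/20$. Moreover, $\chi q^2\ge2\phi_2$ and $2U\le(\chi-\lambda)(p^2+q^2-t^2)$.*

*(c) $U\ge0$ on $\Sigma\cup\Omega$. For states with values there, $\|\nabla U\|\to0$ uniformly as $EU\to0$.*

*(d) If $t\ge0$, then $|\partial_q\psi_2|\le(\Gamma-\frac19)\max\{|q|,\frac34t\}$.*

*Proof* In the region of (a), the forms with $\cos\vartheta>0$ would be nonnegative even with $\rho_\vartheta=\rho$. This gives the formula. The quotient

$$g'(y)/y=\int\cos\vartheta\,(\cos\vartheta-\rho/y)_+\,d\vartheta$$

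is nondecreasing, strictly so for $y>\rho$, and equals $\lambda$ at $1$. This proves (a).

On $\Sigma$ we have $m_\vartheta:=\rho_\vartheta t-p\cos\vartheta\ge t/20$ and

$$\phi_2=\tfrac12\int_0^\pi(|q|\sin\vartheta-m_\vartheta)_+^2\,d\vartheta+\tfrac12(|q|-\tfrac23t)_+^2 .$$

Differentiation gives all but the last claim of (b), and shows that $\chi$ is nondecreasing in $|q|$. So $U$ is convex in $q^2$, with derivative $(\chi-\lambda)/2$. By (a) it has the strict minimum $0$ at $q^2=t^2-p^2\le0.36t^2$; the case $t=0$ is immediate. The last claim is now the tangent inequality.

We have shown that $U\ge0$ on $\Sigma\cup\Omega$, and (a) gives $\nabla U=0$ at its zeros. By compactness and homogeneity, for each $\tau>0$ there is $C_\tau$ with $|\nabla U|^2\le\tau|\xi|^2+C_\tau U$ on this set. This proves (c).

Finally, $\partial_q\psi_2=\Gamma q-\partial_q\phi_2$ is odd and nondecreasing in $q$. For $q\ge\frac34t$ we have $\partial_q\phi_2\ge q-\frac23t\ge q/9$, because the integral part of $\phi_2$ is even and convex in $q$. This proves (d). □

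By (8) and Lemma 6(c), every state with values in $\Omega$ has $f\ge\varepsilon g(1)$.

## 4 Convergence analysis.

From now on $c,C$ denote positive constants independent of $\omega,\rho,\varepsilon$. We take $\omega$ small in terms of such constants and then let $\varepsilon\to0$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to this last limit. They may depend on $\omega$ and $\rho$, but are uniform in the state, the point and the iteration index.

### 4.1 An invariant set.

Write $\psi_2+U=\frac12\xi^\top P\xi$. Then $P_{xu}=0$ and $P_{uu}=b^2(\Gamma-\lambda)$. The matrix $S^*=\operatorname{diag}(G,0)+\varepsilon P$ is positive definite for small $\varepsilon$. With $V=\nabla U-\varepsilon\nabla\psi_3$ we have $\nabla\psi=S^*\xi-\nabla\phi_1-\varepsilon V$. So the equation $S\xi'=\nabla\psi(\xi)$ is equivalent to

$$S^*(\xi'-\xi)=(S^*-S)\xi'-\nabla\phi_1-\varepsilon V.\tag{9}$$

We first show that the violation $e$ contracts.

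**Lemma 7** *Let $\xi$ be a state with values in $\mathcal R$, let $\nu=\|V(\xi)\|$, and take $W=\nabla\psi$ in (3). Then $|S-S^*|\le2(\|e\|+\varepsilon\nu)$. If $S$ is invertible, then*

$$\|x'-x\|=O(\|e\|+\varepsilon\nu),\qquad\|e'\|\le\zeta\|e\|+O(\varepsilon\nu),$$

*where $\zeta<1$ is independent of the parameters.*

*Proof* On $\mathcal R$ we have $\nabla_x\phi_1=(-e,\frac12e\operatorname{sgn}s,0)$. The first bound follows from (5) with $\tilde W=S^*\xi$, and the second from (9).

We claim that every symmetric $3\times3$ matrix $M$ satisfies

$$\|e\|\le5\|\nabla\phi_1(x)-Mx\|.\tag{10}$$

Denote the norm on the right by $D$. Taking products with the coordinates shows that each of

$$|M_{tz}|,\qquad|M_{ts}+Ees|,\qquad|M_{ts}-\tfrac12E[et\operatorname{sgn}s]|$$

is at most $D$. Since $es=2e(t+e)\operatorname{sgn}s$ and $\|e\|\le\frac12$, we get $|M_{ts}|\le\frac25\|e\|^2+D\le\frac15\|e\|+D$. Also $0\le Eet\le\frac12Ee|s|\le\frac12\|e\|$, so the distance from $e$ to $\mathbb Rt$ is at least $\frac{\sqrt3}2\|e\|$. The first component of $\nabla\phi_1-Mx$ now gives $\frac{\sqrt3}2\|e\|\le3D+\frac15\|e\|$, which proves (10). Since $\nabla\psi_1=Gx-\nabla\phi_1$, (10) also holds with $\psi_1$ in place of $\phi_1$.

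Put $\Delta=x'-x$. We have $S_{xu}=\varepsilon E[(P_{uu}u-V_u)x']$ and $Eux'=Eu\Delta$, so $S_{xu}=O(\varepsilon(\|e\|+\nu))$. With $M=S_{xx}-\varepsilon P_{xx}$ it follows that

$$Mx'=\nabla\psi_1(x)+h,\qquad\|h\|=O(\varepsilon(\|e\|+\nu)).$$

Then (10) gives $\|e\|\le5\|S_{xx}\Delta\|+O(\varepsilon(\|e\|+\nu))$. By convexity, (4) and $0\preceq S_{xx}\preceq CI$,

$$\begin{aligned}\tfrac12\|e\|^2-\tfrac12\|e'\|^2&\ge E\psi_1(x')-E\psi_1(x)\ge E(Mx'-h)\cdot\Delta\\&\ge c\|S_{xx}\Delta\|^2-O\big(\varepsilon(\|e\|+\nu)\|\Delta\|\big).\end{aligned}$$

Hence $\|e'\|^2\le(1-c)\|e\|^2+O(\varepsilon\|e\|^2+\varepsilon\nu\|e\|+\varepsilon^2\nu^2)$, and the last bound follows. □

The next result shows that nearly optimal states in $\Omega$ stay in $\Omega$, also under perturbed steps.

**Proposition 1** *There are $\tau,\tau'>0$, independent of $\varepsilon$, such that for each small $\varepsilon$ there is $\delta>0$ with the following property. Suppose that a state satisfies*

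$$\xi\in\Omega,\qquad\|e\|\le\tau\varepsilon,\qquad f\le\varepsilon(g(1)+\tau'),\tag{11}$$

*and that $|W(\cdot)-\nabla\psi(\cdot)|\le\delta|\cdot|$. Then the step (3) is defined, $\xi'\in\Omega$ and $\|e'\|\le\tau\varepsilon$.*

*Proof* First let $W=\nabla\psi$. By (8), $EU\le\tau'$. Given a small $\tau$, Lemma 6(c) lets us choose $\tau'$ so that $\nu\le\tau^2$ for small $\varepsilon$. Lemma 7 then gives $|S-S^*|\le4\tau\varepsilon$. Since $|(S^*)^{-1}|=O(1/\varepsilon)$, the matrix $S$ is invertible, and $\|e'\|\le\frac{1+\zeta}2\tau\varepsilon$.

We now show that $S^{-1}\nabla\psi$ maps $\Omega\setminus\{0\}$ into the interior of $\Omega$ whenever $|S-S^*|\le4\tau\varepsilon$. On $\Omega$, equation (9) gives $|\xi'|=O(t)$, and then

$$x'=x-G^{-1}(\nabla\phi_1+\varepsilon\nabla_xU)+O(\varepsilon e+\tau\varepsilon t),\qquad q'=\frac{\partial_q\psi_2}{\Gamma-\lambda}+O(\tau t).$$

Thus $t'\ge t-O(\varepsilon t)$ and

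$$|s'|-2t'\le\Big(2-\frac1{2G_s}-\frac2{G_t}\Big)e+O(\varepsilon t)\le C\omega t .$$

So $|s'|<\kappa t'$. Lemma 6(d) gives $|q'|<\frac34t'$.

The two bounds on $p$ say that $\Lambda:=t+\eta z/a\ge0$ for $a=-0.6$ and for $a=1.15$. Let $U_t,U_p$ denote derivatives in the variables $(t,p,q)$. Then

$$\Lambda'-\Lambda=\frac e{G_t}-\varepsilon J+O(\varepsilon e+\tau\varepsilon t),\qquad J=\Big(\frac{\eta^2}{aG_z}-\frac{0.85}{G_t}\Big)U_p+\frac{U_t}{G_t}.$$

Here $\eta^2/G_z\ge c/\omega$. Also $U_t\le\lambda t$, because $\phi_2$ is nonincreasing in $t$ for fixed $p,q$. By Lemma 6(a), $U_p=(g'(y)/y-\lambda)p$. We consider the two faces $\Lambda=0$.

i) If $p=-t/4$, so that $a=-0.6$, then $y<\rho$ and $U_p=\lambda t/4$.

ii) If $p=-2t$, so that $a=1.15$, then $y\ge2$. Hence $g'(y)/y\ge\pi/3-\sqrt3/4>0.6$ and $U_p\le-t$.

In both cases $J<0$ for small $\omega$. By compactness there is $d_0>0$, independent of $\varepsilon$ and $\tau$, such that $J\le-d_0t$ at the points of $\Omega$ with $\Lambda\le d_0t$. At those points $\Lambda'>\Lambda\ge0$ if $\tau$ is small. At the others $\Lambda'\ge d_0t-O(\varepsilon t)>0$.

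For fixed $\varepsilon$, these strict inequalities are uniform over the compact sets of matrices $S$ and of unit vectors in $\Omega$. By (5), replacing $\nabla\psi$ by $W$ changes $\Phi$ uniformly little on the unit sphere when $\delta$ is small. □

### 4.2 The Gaussian trajectory.

Let $\xi_0$ be standard Gaussian, and define $\xi_{k+1}=\Phi_k(\xi_k)=S_k^{-1}\nabla\psi(\xi_k)$ by (3). Invertibility of $S_k$ will be checked along the way. By symmetry in $s$ and $u$, the only off-diagonal entry of $S=S_k$ is $S_{tz}$, and

$$S_{tt}t'+S_{tz}z'=\partial_t\psi,\quad S_{tz}t'+S_{zz}z'=\partial_z\psi,\quad S_{ss}s'=\partial_s\psi,\quad S_{uu}u'=\partial_u\psi.\tag{12}$$

We have $|S_{tz}|,S_{zz}\le\|\partial_z\psi\|\le C\omega\eta$. Also, $\partial_t\psi$ and $\partial_s\psi$ differ by at most $C\omega|\xi|$ from the contributions of the forms $t\pm s/2$. By induction, for each fixed $k$ up to which the trajectory is defined,

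$$(t_k,s_k)\to(\bar t_k,\bar s_k),\qquad\frac{\partial_z\psi(\xi_k)}{\omega\eta}\to w_k\quad\text{in }L^2,\qquad\frac{S_{tt}}{2S_{ss}}\to\kappa_{k+1}\tag{13}$$

as $\omega\to0$, uniformly in $\rho$ and $\varepsilon\le\omega^4$. The entries $S_{tt}$ and $S_{ss}$ have positive limits. Finally, the forms $\frac23t\pm q$ give $S_{uu}\ge c\varepsilon$, both for $k=0$ and whenever $t_k\ge0$.

**Lemma 8** *For small $\omega$ the following statements hold.*

*(a) For $k=0,1,2$, the matrix $S_k$ is invertible and $S_{xx}^{-1}=O(1)$. Nonzero points of $S_k^{-1}\mathcal D$ satisfy $t>0$ and $|z|\le Ct/\omega$.*

*(b) The matrix $E\xi_1\xi_2^\top$ is invertible. The orthogonal matrix $O$ with $O\,E\xi_1\xi_2^\top\succ0$ is a reflection $I-2vv^\top$, where $\ell\cdot v>0$ for all $\ell\in\mathcal D\setminus\{0\}$.*

*(c) In the half-space $\mathcal C_2=\{\xi:v^\top S_1\xi\ge0\}$, the map $\nabla\psi$ vanishes only at $0$.*

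*Proof* For $k\le2$, (12) and (13) show that $S_{zz}/(\omega\eta)$ tends to the distance from $w_k$ to $\mathbb R\bar t_{k+1}$, which is positive. So $S_k$ is invertible, $S_{xx}^{-1}=O(1)$ and $z_{k+1}\to\bar z_{k+1}$. For $\ell\in\mathcal D$, the coordinates $t,z$ of $S_k^{-1}\ell$ are the same positive multiple of

$$S_{zz}\ell_t-S_{tz}\ell_z\qquad\text{and}\qquad S_{tt}\ell_z-S_{tz}\ell_t.$$

The first is at least $c\omega\eta\ell_t$, and the second has modulus at most $C\eta\ell_t$. This proves (a).

The matrix $E\xi_1\xi_2^\top$ is block diagonal. Its $s$ and $u$ entries are positive, because $\partial_s\psi$ and $\partial_u\psi$ have the signs of $s$ and $u$. Its $(t,z)$ block tends to the matrix $T$ of Lemma 4. Since $\det T<0$, the matrix $O$ is a reflection with $v=(v_t,0,v_z,0)$. The limiting reflection of the $(t,z)$ plane is not $\operatorname{diag}(1,-1)$, since that would force $T_{12}+T_{21}=0$. So we can take $v_t\ge c$. Then $\ell\cdot v\ge(c-10\eta)\ell_t$ on $\mathcal D$, which proves (b).

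Suppose that $\xi\ne0$ and $\nabla\psi(-\xi)=0$. Then almost all forms are nonnegative at $\xi$, so $t>0$ and $\eta|z|\le3t$ by (7). Hence $v^\top S_1\xi\ge ct-C\omega\eta|z|>0$, and $-\xi\notin\mathcal C_2$. □

Define $\mathcal C_{k+1}=\Phi_k(\mathcal C_k)\subset S_k^{-1}\mathcal D$ for $k\ge2$. By Lemma 8(b), $\xi_2\in\mathcal C_2$, so $\xi_k\in\mathcal C_k$. Put $N=\lfloor\varepsilon^{-1/4}\rfloor$ and $m_k=\|e_k\|+\sqrt\varepsilon$. We show that the lost directions are not recovered up to time $3N$.

**Lemma 9** *For $3\le k\le3N$, the matrix $S_k$ is invertible, $S_{xx}^{-1}=O(1)$ and*

$$m_k\le\tfrac12\zeta^{k-3}+2\sqrt\varepsilon.\tag{14}$$

*Nonzero points of $\mathcal C_k$ satisfy $|z|\le Ct/\omega$, $|s|<\kappa t$ and $t'\ge t/(1+m_k)$. In particular, $\mathcal C_k\subset\mathcal R\cap\Sigma$.*

*Proof* We argue by induction. As long as the cones lie in $\mathcal R$, Lemma 7 gives (14), and so $\sum m_k\le C$. Let $|z|\le K_kt$ on $\mathcal C_k$. Lemma 8 gives $K_3\le C/\omega$.

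The function $\partial_z\psi_2$ is Lipschitz and vanishes when $t=z=0$, because $\int\cos\vartheta\,(q\sin\vartheta)_+\,d\vartheta=0$. Hence on $\mathcal R$

$$\partial_z\psi=G_zz+O(\varepsilon t),\qquad G_tt\le\partial_t\psi=G_tt+e+O(\varepsilon|\xi|).$$

These two random variables are linearly independent, since $\|e\|\le\frac12$. Writing $m=m_k\le0.51$, we also have

$$2\le S_{tt}\le G_t+m,\qquad S_{ss}\ge(1-m)/2.\tag{15}$$

So $S_k$ is invertible.

Write $S_{tz}=G_z\beta$ and $S_{zz}=G_z\gamma$. Then $\beta t'+\gamma z'=z+O(\varepsilon t)$, and $\beta^2+\gamma^2=1+O(\varepsilon)$. Multiplying the first equation of (12) by $z$ and taking means gives $\beta(S_{tt}+G_z\gamma)=Eez+O(\varepsilon)$. Thus $|\beta|\le m/2$ and $\gamma\ge1-m$, and $S_{xx}^{-1}=O(1)$.

At a nonzero point of $\mathcal C_k$ we obtain

$$|z'|\le\frac{(K_k+m)t+m|t'|}{1-m},\qquad G_tt\le S_{tt}t'+\tfrac m4(t+|t'|),$$

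where the second inequality uses $G_z(K_k+1)\le0.1$. Therefore $t'>0$ and $t\le(1+m)t'$. We may then take $K_{k+1}+1=(K_k+1)\exp(4m_k)$. This keeps $K_k\le C/\omega$ with a single constant $C$.

It remains to bound $s$. For $k\ge2$, points of $\mathcal C_{k+1}\subset S_k^{-1}\mathcal D$ satisfy

$$|s|\le\frac{S_{tt}t+S_{tz}z}{2S_{ss}}\le\frac{S_{tt}+C\omega}{2S_{ss}}\,t.$$

By (14) and (15), the last fraction is below $\kappa$ for $k\ge k_0$, where $k_0$ is independent of the parameters. For $2\le k<k_0$ it tends to $\kappa_{k+1}<\kappa$ as $\omega\to0$, by (13). This starts and closes the induction. □

We can now prove that the trajectory enters the invariant set.

**Proposition 2** *For small $\varepsilon$, the set $\mathcal C_{3N}\setminus\{0\}$ lies in the interior of $\Omega$. Moreover, $\|e_{3N}\|=o(\varepsilon)$ and $f(\xi_{3N})=\varepsilon(g(1)+o(1))$.*

*Proof* We have $\xi_k\in\Sigma$ for $1\le k\le3N$. With $\sigma_k=S_{uu}/(\varepsilon b^2)$, the last equation of (12) becomes

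$$\sigma_ku'=(\Gamma-\chi)u+\varepsilon b^{-2}\partial_u\psi_3.\tag{16}$$

Both terms on the right are odd and nondecreasing in $u$, and the second is $O(\varepsilon|u|)$.

*Step 1: small values of $q$ grow.* By Lemma 6 and (8), $E\chi u^2\ge2E\phi_2\ge2g(1)$. Hence

$$\Gamma^2/4\le\sigma_k^2\le\Gamma^2-2\Gamma g(1)+O(\varepsilon).$$

So there is $d_1>1$, independent of $\varepsilon$, with $|q'|\ge d_1\min\{|q|,t/20\}$. We also have $|q'|\ge|q|/2$. Lemma 9 gives $t_k\ge ct_3$. Consequently, for $N\le k\le3N$,

$$|q_k|\ge ct_3\quad\text{outside the event }\mathcal B=\{d_1^{N-3}|q_3|<t_3\}.\tag{17}$$

We claim that $E[t_3^2;\mathcal B]=o(1)$. Lemma 8(a) gives $t_3=O(|\xi_0|)$, and the first step gives

$$|q_3|\ge|q_1|/4\ge c\varepsilon\,|\partial_u(\psi_2+\psi_3)(\xi_0)|.$$

Since $\varepsilon d_1^N\to\infty$, a point $\xi_0$ at which this derivative is nonzero lies outside $\mathcal B$ for small $\varepsilon$. If the derivative vanishes and $u_0\ne0$, then almost all forms of groups 2 and 3 are nonpositive at $\xi_0$. In that case $\nabla\psi_1(x_0)=0$ by (7), so $t_3=O(\varepsilon|\xi_0|)$. Dominated convergence proves the claim.

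*Step 2: an upper bound on $t_k$.* By Lemmas 7 and 9, $S_{xx}^{-1}=G^{-1}+O(m_k)$ for $k\ge3$. The map $G^{-1}\nabla\psi_1$ does not increase the norm $|x|_G=(x^\top Gx)^{1/2}$: on the weighted values of the forms, it takes positive parts and then projects orthogonally. So

$$|x'|_G\le(1+O(m_k))|x|_G+O(\varepsilon|u|).$$

As $|x_3|=O(t_3)$, we get

$$t_k\le O(t_3)+h_k,\qquad\|h_k\|=O(\varepsilon N)=o(1).\tag{18}$$

*Step 3: $EU$ becomes small.* Convexity in $u$ and (16) give

$$E\psi_2(x,u')-E\psi_2(x,u)\ge\tfrac12b^2\sigma_k\|u'-u\|^2-O(\varepsilon).$$

We have $\|x'-x\|=O(m_k)$, and $E\psi_2+EU$ is the same for all states. Hence

$$EU(\xi_{k+1})\le EU(\xi_k)-c\|u_{k+1}-u_k\|^2+O(m_k).\tag{19}$$

By (14), $\sum_{k=N}^{3N}m_k=o(1)$. Since $EU$ is bounded, some $k\in[N,2N]$ has $\|u_{k+1}-u_k\|=o(1)$. For this $k$ put $\bar\chi=\Gamma-\sigma_k$. Then (16) gives $\|(\chi-\bar\chi)q_k\|=o(1)$. By Lemma 6(b) and (6),

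$$2EU(\xi_k)\le E(\chi-\bar\chi)(p_k^2+q_k^2-t_k^2)\le E|\chi-\bar\chi|(q_k^2+t_k^2).$$

The right side is $o(1)$ by (17), (18) and the claim of Step 1. By (19), $EU(\xi_k)=o(1)$ for all $k\in[2N,3N]$.

*Step 4: conclusion.* On this interval $\nu=o(1)$, by Lemma 6(c). Lemma 7 gives $\|e_{3N}\|\le\zeta^N+o(\varepsilon)=o(\varepsilon)$, and (8) gives the value of $f$.

Since $\|\partial_uU\|=o(1)$, we also have $\sigma_k=\Gamma-\lambda+o(1)$. By Lemmas 6(d) and 9, nonzero points of $\mathcal C_k$ then satisfy

$$|q'|/t'\le0.99\max\{|q|/t,\ 3/4\}.$$

On $\mathcal C_{2N}\subset S_{2N-1}^{-1}\mathcal D$ we have $|q|=O(t/\varepsilon)$. After $N$ more steps, $|q|<3t/4$. The other inequalities defining $\Omega$ hold strictly by Lemma 9. □

### 4.3 Finitely many rows and columns.

We now transfer these results to the iteration (2).

**Theorem 1** *There are an integer $n_0$ and constants $\alpha_*,\delta_*,c_*,C_*>0$ with the following property. For every $n\ge n_0$ there is a nonempty set $\mathcal A_n$, open among the positive semidefinite $n\times n$ matrices of rank four, such that each $A\in\mathcal A_n$ satisfies (i)–(iii). In (ii) and (iii), $r\ge6$, $L\in\mathbb R^{n\times r}$ is any fixed matrix with $LL^\top=A$, and $X_0$ is Haar distributed.*

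*(i) $A=BB^\top$ for an entrywise positive $B\in\mathbb R^{n\times6}$.*

*(ii) With probability at least $1-C_*e^{-c_*r}$, every sequence (2) with all $\alpha_k\in[\alpha_*,\infty]$ satisfies*

$$\|LX_k-Y_k\|_F\ge\delta_*\quad\text{for all }k\ge0.$$

*(iii) $LX_0>0$ with probability at least $e^{-C_Ar}$, where $C_A$ depends only on $A$.*

*Proof* Fix $\omega,\rho,\varepsilon$ so that the preceding results hold, with $\|e_{3N}\|<\tau\varepsilon$ and $f(\xi_{3N})<\varepsilon(g(1)+\tau'/2)$. Let $\mathcal V$ be a compact neighborhood of $v$ on which all $\ell\in\mathcal D\setminus\{0\}$ are positive. Call a matrix $R\in\mathbb R^{n\times4}$ of rank four *$\delta$-admissible* if:

- its rows are positive on $\mathcal V$ and at the six points of Lemma 5;
- $|\nabla\psi_R-\nabla\psi|<\delta$ on the unit sphere.

These conditions are open. They can be met by replacing the integral in group 2 by a fine Riemann sum and multiplying each form by the square root of its weight. Splitting a row $\ell$ into two copies of $\ell/\sqrt2$ leaves $\psi_R$ unchanged, so all large $n$ occur. Let $\mathcal A_n$ consist of the matrices $RR^\top$ with $R$ $\delta$-admissible, for a small $\delta$ chosen below. This set is relatively open. Multiplying the six points by the square roots of their probabilities gives $Z$ with $ZZ^\top=I$ and $RZ>0$. This proves (i).

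We claim that the state of $Z_{3N}$ satisfies (11), with $\tau'/2$ in place of $\tau'$, provided that:

- $\delta$ is small;
- $\alpha_k\ge1/\delta$ for all $k$;
- the initial state lies in a small weak neighborhood $\mathcal N$ of $\xi_0$.

To see this, take any sequence of runs, with arbitrary $n$ and $r$, along which $\delta\to0$ and the initial states converge weakly to $\xi_0$. Mark their data with tildes. By Lemma 1 and induction, for each $k\le3N$ we have $\tilde\xi_k\to\xi_k$ weakly, $\tilde S_k\to S_k$, and $\tilde\Phi_k\to\Phi_k$ uniformly on the unit sphere. This gives the conditions on $\|e\|$ and $f$.

It remains to locate all the columns, including the very short ones that weak convergence does not see. Since $E\tilde\xi_1\tilde\xi_2^\top$ converges to an invertible matrix, the orthogonal matrix of Lemma 1 for this step converges to $I-2vv^\top$. It eventually has determinant $-1$. So it has the eigenvalue $-1$ exactly, with an eigenvector $\tilde v\to v$. Then $R\tilde v>0$, and Lemma 1 gives $\tilde v^\top\tilde S_1\tilde Z_2\ge0$.

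Thus every limit of normalized nonzero columns of $\tilde Z_2$ lies in $\mathcal C_2$. By Lemmas 8(c) and 9, $\Phi_k$ does not vanish on $\mathcal C_k\setminus\{0\}$. By induction, every limit of normalized nonzero columns of $\tilde Z_k$ lies in $\mathcal C_k$, for $2\le k\le3N$. By Proposition 2, all columns of $\tilde Z_{3N}$ eventually lie in $\Omega$. The claim follows.

In every step $|W(\xi)-\nabla\psi(\xi)|\le3\delta|\xi|$. Also $|f_R-f|\le2\delta$ on all states, and $f_R$ never increases. So for small $\delta$ the third condition of (11) persists after time $3N$, and Proposition 1 preserves the other two. Therefore

$$f_R\ge\varepsilon g(1)-2\delta\ge\varepsilon g(1)/2$$

for $k\ge3N$, and by monotonicity for all $k$. Lemma 2 gives (ii), with $\alpha_*=1/\delta$ and $\delta_*^2=\varepsilon g(1)$.

For (iii), split each of the six columns of $Z$ into $\lfloor r/6\rfloor$ or $\lceil r/6\rceil$ equal rescaled copies. This gives a $4\times r$ matrix $Z^{(r)}$ with orthonormal rows. The columns of $\sqrt r\,Z^{(r)}$ stay in a fixed compact subset of $\{\xi:R\xi>0\}$. Suppose that each column of the Gaussian matrix $\Xi$ of Lemma 2 is within a small fixed distance of the corresponding column. Then $\Xi\Xi^\top/r$ is close to $I$ and $RZ_0>0$. By independence, this event has probability at least $e^{-C_Ar}$. □

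**Corollary 1** *Let $\alpha>0$ and $n\ge n_0$. There is a completely positive $n\times n$ matrix of rank four with the following property. From a Haar distributed start, the residual of SAM, and that of SPAM with parameters $\alpha_k\ge\alpha$, tends to zero with probability $e^{-\Theta(r)}$ as $r\to\infty$.*

*Proof* Multiplying $A$ by a positive number and dividing all $\alpha_k$ by it leaves the $X_k$ unchanged. Apply Theorem 1 to $A\in\mathcal A_n$ and take the matrix $(\alpha_*/\alpha)A$. □

## 5 Concluding remarks

We have shown that the KKT points in the convergence theorems of [2] cannot in general be replaced by solutions. This remains so with a random start, any large number of columns and a strictly positive factorization, and it persists under small perturbations of the same rank. On our matrices the expected number of independent restarts grows exponentially with $r$.

The proximal term fails for a topological reason. For finite $\alpha$, the sign of $\det(X_2X_1^\top)$ is that of $\det(R^\top(RZ_1)_+Z_1^\top+\alpha^{-1}I)$, which is negative in our runs. The second step therefore jumps between the two components of $\mathcal O(r)$. In this step the proximal contribution vanishes exactly in one direction, and a whole half-space of column directions is lost.

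The result has three limits.

- The matrices are singular, and we do not know whether the same failure occurs for positive definite ones.
- For SPAM we need $\alpha_k$ to be large relative to $1/\operatorname{tr}A$. If $\alpha_k\operatorname{tr}A<4$, then (2) gives $\|X_{k+1}-X_k\|_F<2$, and the jump cannot occur.
- We have not estimated $n_0$ or the constants, so the theorem does not conflict with the good performance on random instances reported in [2].
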